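\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\catld}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\AX}{\mathsf{AX}\,}
\newcommand{\EX}{\mathsf{EX}\,}
\newcommand{\Lab}{\mathrm{Lab}}
\newcommand{\cS}{\mathcal S}
\renewcommand{\phi}{\varphi}

\title{Easy to check, hard to choose: Lower bounds for norm compliance on anonymous game structures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
On an anonymous game structure, one can check in polynomial time whether an objective holds when a given coalition complies with a norm. We ask what it costs to \emph{find} a smallest such coalition, for state-independent norms and \textsc{ctl} objectives. On inputs of size $N$, time $2^{2^{(1+o(1))\sqrt{\log N}}}$ suffices. Under the Weak Exponential Time Hypothesis the constant $1$ cannot be lowered, even for the objective ``$p$ holds in every next state'', and the problem is neither NP-hard nor solvable in quasi-polynomial time. For a fixed number $m$ of actions, the cost is polynomial in the number of agents. We prove unconditionally that, for monotone circuits and the same objective, the optimal degree of this polynomial is $\Theta(2^m/\sqrt m)$. If the objective may also require some outcomes to remain possible, the monotone degree is $\Theta(2^m)$, both for choosing the coalition and for synthesizing the norm.
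\end{abstract}

\section{Introduction}

Normative systems coordinate agents by forbidding some of their actions \cite{ST,HRW}. Since agents may disobey, a designer needs to know whose compliance matters, a question studied systematically by {\AA}gotnes, van der Hoek and Wooldridge \cite{AHW}. For large populations, Pedersen, Dyrkolbotn and Ka\'zmierczak \cite{PDK} proposed to place norms on \emph{anonymous} game structures, whose transitions depend only on how many agents take each action. They proved that their logic \textsc{nchatl} has polynomial-time model checking, although the norm may treat every agent differently.

That theorem takes both the norm and the complying coalition as given. Here we ask how far it extends when one of them has to be chosen. Can the objective be secured by making at most $k$ agents comply? Is there any norm that secures it? We consider norms that do not depend on the state and objectives that do not mention agents. With $n$ agents and $m$ actions there are then fewer than $2^m$ kinds of agent, so about $n^{2^m}$ calls to the model checker answer either question. But a transition table has only about $n^{m-1}$ entries, and one might hope that the matching argument of \cite{PDK} also removes this gap.

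We give two results against that hope. The first concerns all algorithms. In terms of the input size $N$, choosing the coalition has complexity
\[
2^{2^{(1+o(1))\sqrt{\log N}}},
\]
where the lower bound assumes the Weak Exponential Time Hypothesis. It holds for structures with three states and the objective ``$p$ holds in every next state''. The second result needs no hypothesis and concerns monotone circuits, a model that includes the enumeration just described. For the same objective and fixed $m$, the optimal size is $n^{\Theta(2^m/\sqrt m)}$. For conjunctions of universal and existential next-time objectives it is $n^{\Theta(2^m)}$, and this also holds for choosing the norm.

The closest earlier results are the NP-completeness of norm synthesis \cite{ST,HRW} and the hardness results for compliance in \cite{AHW}, which do not assume anonymity. They cannot simply be transferred: under the same hypothesis, our coalition problem is not NP-hard. The work on anonymous and role-based structures in \cite{roles,PDK} gives upper bounds, and we know of no earlier lower bound for our problems. Our first reduction sends the values of variables through a routing network, as in \cite{Marx,CDNW}. This loses a factor polynomial in $m$ in the degree. The second avoids the loss by using the subset sums that occur in Hall's condition to verify a Hadamard transform.

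Section~\ref{sec:back} fixes the definitions. Section~\ref{sec:main} gives the upper bounds, an example and a characterization of the coalitions that succeed in a certain class of structures, and then derives the two lower bounds. Section~\ref{sec:concl} concludes.

\section{Formal Background}\label{sec:back}

We write $[n]=\{1,\dots,n\}$, and logarithms are binary. For a function $y$ on a family of sets, we put
\[
y[U]=\sum_{S\subseteq U}y(S),
\]
where $S$ ranges over the domain of $y$. By M\"obius inversion, the sums $y[U]$ determine $y$.

\subsection{Anonymity}

An anonymous structure $H$, called a \textsc{1rcgs} in \cite{PDK}, has $n$ agents and a finite set of states labelled with propositions. We assume that the same $m$ actions are available at every state. A \emph{profile} is a vector $F\in\mathbb N^m$ with sum $n$, recording how many agents take each action. An explicit table gives a successor $\delta(q,F)$ for every state $q$ and each of the $\binom{n+m-1}{m-1}$ profiles.

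\subsection{Normative systems}

A norm $\eta$ forbids a set $\eta(q,a)$ of actions to agent $a$ at state $q$, leaving at least one. It is \emph{static} if this set does not depend on $q$. We then write $L_a$ for the set of actions legal for $a$. For a coalition $C$, let $P_C$ be the set of profiles that can arise when every $a\in C$ plays in $L_a$ and the other agents play freely.

An \emph{objective} is an \textsc{atl} formula in which only the empty coalition occurs. Under $C$-compliance it is read as a \textsc{ctl} formula on the graph with edges $q\to\delta(q,F)$, $F\in P_C$, where $\catld\emptyset$ means ``on all paths''. If $\phi$ is true at the designated initial state, we say that $C$ \emph{secures} $\phi$. In \textsc{nchatl} this is written $\langle C\rangle\phi$. We abbreviate $\catld\emptyset\bigcirc p$ to $\AX p$, and $\neg\catld\emptyset\bigcirc\neg p$ to $\EX p$.

An objective is \emph{universal} if it is built from literals by $\wedge$, $\vee$ and the temporal operators prefixed by $\catld\emptyset$. Universal objectives stay true when $P_C$ shrinks, so for them securing is the notion of sufficiency from \cite{AHW}.

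\begin{definition}
\textsc{Coalition} is the following problem: given $H$, an initial state, a static norm, an objective $\phi$ and a number $k$, does some coalition of size at most $k$ secure $\phi$? \textsc{Synthesis} asks, given $H$, an initial state and $\phi$, whether there is a static norm under which the coalition of all agents secures $\phi$.
\end{definition}

The input size $N$ is at least $n$, at least $m$, and at least the number of profiles.

\subsection{Measures of cost}

For general algorithms we use the following assumption.

\medskip\noindent\textbf{Weak ETH.} \emph{There is no $\varepsilon>0$ such that satisfiability of 3-CNF formulas with $\mu$ clauses can be decided in time $2^{O(\mu^{1-\varepsilon})}$.}

\medskip\noindent
This is the size formulation of the Weak Exponential Time Hypothesis \cite{SH}, which descends from the Satisfiability Hypothesis of Stearns and Hunt \cite{StHu}. We do not use the original Exponential Time Hypothesis, which has been reported false (see \cite{SH}).

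For unconditional bounds we consider \emph{one-step objectives}, that is, conjunctions of formulas $\AX p$ and $\EX p$ with $p$ a proposition. Such an objective depends on $H$ only through the bits $G_p(F)$ that say whether $p$ holds after $F$ is played at the initial state. Once $n$, $m$ and $\phi$ are fixed, together with $\eta$ and $k$ in the case of \textsc{Coalition}, the answer to either problem is a monotone Boolean function of these bits. Its \emph{monotone size} is the least number of binary $\wedge$ and $\vee$ gates in a circuit computing it, with constants allowed. This model permits unlimited preprocessing of the norm. The procedure \texttt{enforce} of \cite{PDK}, for instance, is a disjunction of conjunctions of table tests.

\section{Lower bounds for norm compliance}\label{sec:main}

We begin with the upper bounds that are to be matched. Let $w=\binom m{\lfloor m/2\rfloor}=\Theta(2^m/\sqrt m)$.

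\begin{proposition}\label{prop:upper}
\textsc{Coalition} is in NP. Both problems can be solved in time $(n+1)^{2^m}N^{O(1)}$. For universal objectives, \textsc{Coalition} can be solved in time $(n+1)^wN^{O(1)}$. For all objectives, it can be solved in time $2^{2^{\sqrt{\log N}+O(\log\log N)}}$.
\end{proposition}

\begin{proof}
As in \cite{PDK}, $F\in P_C$ iff the members of $C$ can be matched to legal actions so that each action $i$ is used at most $F_i$ times. So a given coalition and norm can be checked in polynomial time. The set $P_C$ depends only on how many members of $C$ have each legal set, which leaves at most $(n+1)^{2^m}$ candidates in either problem.

By the theorems of Sperner and Dilworth, the subsets of $[m]$ can be partitioned into $w$ chains. Group the agents according to the chain containing $L_a$, and sort each group by increasing $L_a$. Given $C$, let $C'$ take from each group an initial segment with as many agents as $C$ has there. There is a permutation $f$ of the agents with $f(C)=C'$ and $L_{f(a)}\subseteq L_a$ for $a\in C$. If an action vector is legal for $C'$, its composition with $f$ is legal for $C$ and has the same profile. Hence $P_{C'}\subseteq P_C$, and for a universal objective it suffices to try the at most $(n+1)^w$ unions of initial segments.

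Finally, let $\ell=\log N$. If $m-1\le\sqrt\ell$, then $2^m\log(n+1)=O(\ell\,2^{\sqrt\ell})$ and the first algorithm is fast enough. Otherwise $s=\lceil\sqrt\ell\rceil\le m-1$, so $N\ge\binom{n+s}s\ge(n/s)^s$. Then $n\le s2^{\sqrt\ell}$, and we try all $2^n$ coalitions.\qed
\end{proof}

Two nearby questions are easy to settle. First, it takes polynomial time to decide whether \emph{every} coalition of size $k$ secures $\AX p$: this fails iff some profile $F$ with $G_p(F)=0$ admits a matching of $k$ agents as above. Second, for norms that are not static, \textsc{Coalition} is NP-hard with two actions. Take as agents the vertices of a graph, padded with isolated vertices. Let the profiles at the initial state, where nothing is forbidden, lead onto states $q_e$, one for each edge. At $q_e$, forbid action $1$ to the ends of $e$, and let $p$ fail next iff everyone plays $1$. The coalitions securing $\AX\AX p$ are then the vertex covers. That reduction stores the graph in the state space. Ours must store everything in a single anonymous table.

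\subsection{Example}

Suppose that agents can work at one of four stations $1,2,3,4$, or stand by, an action we denote by $+$. Four agents have the legal sets
\[
L_a=\{1,2,+\},\quad L_b=\{3,4,+\},\quad L_c=\{1,3,+\},\quad L_d=\{2,4,+\}.
\]
Let $p$ fail exactly when stations $1$ and $2$ are both empty and nobody stands by. The coalitions $\{a,b\}$ and $\{c,d\}$ have equally many members entitled to each action, but only the first secures $\AX p$.

The reason is that leaving a set $U$ of stations empty forces an agent to stand by exactly when it complies and all its legal stations lie in $U$. The table can thus test a separate count for every $U$. We now turn these exponentially many counts into a constraint system.

\subsection{Characterizing the coalitions that secure an objective}

\begin{definition}
A \emph{window system} consists of a finite set $T$, a nonempty family $\cS$ of subsets of $T$, an integer $D\ge1$, and a set $R_U\subseteq\{0,\dots,D_U\}$ for each $U\subseteq T$, where $D_U=D\cdot|\{S\in\cS:S\subseteq U\}|$. A \emph{solution} is a map $y:\cS\to\{0,\dots,D\}$ such that $y[U]\in R_U$ for all $U\subseteq T$.
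\end{definition}

We specify such a system by listing conditions on some of the sums $y[U]$. Then $R_U$ consists of the values in $\{0,\dots,D_U\}$ meeting all conditions listed for $U$.

Given a window system, take the action set $T\sqcup\{+,-,\bot\}$. For every $S\in\cS$ and every sign $\sigma\in\{+,-\}$, create $D$ agents with legal set $S\cup\{\sigma\}$. Put $k=D|\cS|$, so that $n=2k$ and $m=|T|+3$. A profile \emph{avoids} $U\subseteq T$ if it is zero on $U$. Define
\begin{equation}\label{eq:table}
G_p(F)=\bigwedge_{U:\ F\text{ avoids }U}\ \ \bigvee_{r:\ D_U-F_-\le r\le F_+}(r\in R_U).
\end{equation}
Let $G_{p_U}(F)=1$ iff $F$ avoids $U$ and $F_++F_-\le D_U$. Each profile leads from the initial state to a sink carrying the corresponding propositions. The objectives are
\[
\phi_0=\AX p,\qquad \phi_1=\AX p\wedge\bigwedge_{U\subseteq T}\EX p_U .
\]
For $\phi_0$ the propositions $p_U$ are omitted, so three states suffice.

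\begin{lemma}\label{lem:window}
Solvability of the window system is equivalent to each of the following.
\begin{enumerate}
\item[(i)] Some coalition of size at most $k$ secures $\phi_0$. Here we assume that $\cS$ is an antichain.
\item[(ii)] Some coalition of size at most $k$ secures $\phi_1$.
\item[(iii)] \textsc{Synthesis} has answer yes for $\phi_1$ on the structure with $k$ agents and actions $T\sqcup\{+,-\}$ whose table is given by the same rules.
\end{enumerate}
\end{lemma}

\begin{proof}
For a coalition $C$, let $y^\sigma(S)$ count its members with legal set $S\cup\{\sigma\}$. Every $F\in P_C$ avoiding $U$ has $F_+\ge y^+[U]$ and $F_-\ge y^-[U]$. Some such $F$ attains both bounds: members with $S\subseteq U$ play their sign, other members play in $S\setminus U$, and non-members play $\bot$. Hence $C$ secures $\AX p$ iff
\begin{equation}\label{eq:low}
\forall U\ \exists r\in R_U:\quad y^+[U]\ge r\ \text{ and }\ y^-[U]\ge D_U-r,
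\end{equation}
and $C$ secures all the formulas $\EX p_U$ iff
\begin{equation}\label{eq:up}
\forall U:\quad y^+[U]+y^-[U]\le D_U .
\end{equation}
Given a solution $y$, the choice $y^+=y$, $y^-=D-y$ describes a coalition of size $k$ satisfying both conditions. Its members and their legal sets also provide a norm for (iii), since $\bot$ was used only by non-members.

Conversely, (\ref{eq:low}) and (\ref{eq:up}) together force $y^+[U]\in R_U$, which settles (ii). In case (i), taking $U=S$ in (\ref{eq:low}) gives $y^+(S)+y^-(S)\ge D$ for every $S\in\cS$. As $|C|\le D|\cS|$, equality holds throughout, and (\ref{eq:up}) follows.

In case (iii), $\EX p_T$ shows that every agent has a legal sign. Select one for each agent. For every $S\subseteq T$, let $y^\sigma(S)$ count the agents with $L_a\cap T=S$ and selected sign $\sigma$. Some legal profile avoiding $U$ has $F_\pm=y^\pm[U]$, and every legal profile avoiding $U$ has $F_++F_-\ge y^+[U]+y^-[U]$. So (\ref{eq:low}) and (\ref{eq:up}) hold again, giving $y^+[U]\in R_U$ and $y^+[U]+y^-[U]=D_U$. By M\"obius inversion, $y^++y^-$ equals $D$ on $\cS$ and $0$ elsewhere. Thus $y^+$ is a solution.\qed
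\end{proof}

\subsection{The cost in the size of the model}

To match Proposition~\ref{prop:upper}, we must fit $\mu$ clauses into $(1+o(1))\log\mu$ actions and $\mu^{1+o(1)}$ agents. Each constraint needs a set $U$ containing just the members of $\cS$ that take part in it. Cover-free families \cite{KS} provide such sets, but would cost a constant factor in the number of actions. We use them only for short addresses, and obtain a family that is cover-free along the constraints alone, a notion studied for graphs in \cite{PM}.

We also need the theorem of Bene\v s \cite{Benes}, which was applied to lower bounds for constraint problems in \cite{CDNW}. Let $(i_1,\dots,i_{2d-1})=(1,\dots,d-1,d,d-1,\dots,1)$. Every permutation of the subsets of $[d]$ can be written, in time polynomial in $2^d$, as a composition $\sigma_{2d-1}\circ\dots\circ\sigma_1$ of permutations such that $X$ and $\sigma_j(X)$ always agree outside $\{i_j\}$.

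\begin{lemma}\label{lem:sat}
Let $\psi$ be a 3-CNF formula with $\mu$ clauses, and let $d=\lceil\log\mu\rceil+2$. In time $2^{O(d^2\log d)}$ one can construct a window system that is solvable iff $\psi$ is satisfiable, in which $D=1$, $|T|=d+O(\log d)$, and $\cS$ is an antichain of size $2d\,2^d$.
\end{lemma}

\begin{proof}
Repeat literals so that each clause has exactly three. Give each clause its own set $X\subseteq\{3,\dots,d\}$, and place its literals at the positions $X$, $X\cup\{1\}$ and $X\cup\{2\}$. Let $\pi$ permute the positions of each variable cyclically and fix all unused subsets of $[d]$. Decompose $\pi$ as above. Take bits $y(j,X)$ for $0\le j<2d$ and $X\subseteq[d]$, with the following constraints.
\begin{itemize}
\item For each clause, the three bits $y(0,\cdot)$ at its positions have positive sum.
\item For $j\ge1$ and every $X$, we have $y(j-1,X)+y(j,\sigma_j(X))\in\{0,2\}$.
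\item For each used position $X$, the sum $y(2d-1,\pi(X))+y(0,\pi(X))$ lies in $\{0,2\}$ if the literals at $X$ and $\pi(X)$ are equal, and is $1$ otherwise.
\end{itemize}
The second group determines all bits from those with $j=0$, and gives $y(2d-1,\pi(X))=y(0,X)$. The third then says that the literals receive consistent values. So the constraints are satisfiable iff $\psi$ is.

Let $I_j=\{1,2,i_j,i_{j+1}\}$, omitting undefined indices. The \emph{address} of $(j,X)$ is $(j,|X|,X\cap I_j)$. There are $O(d^2)$ addresses. Assign to them subsets of a new set $T'$ of size $O(\log d)$, called codes, so that no code is contained in the union of at most three others. Such codes exist: if each element joins each code independently with probability $1/4$, each of the $O(d^8)$ forbidden inclusions has probability at most $(1-27/256)^{|T'|}$. Exhaustive search finds them within the time allowed.

Put $T=[d]\sqcup T'$, and let $S_{j,X}$ be the union of $X$ and the code of the address of $(j,X)$. An inclusion $S_{j',Z}\subseteq S_{j,X}$ forces equal addresses, hence $j'=j$ and $|Z|=|X|$, hence $Z=X$. So these sets form an antichain $\cS$ of the stated size.

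For a constraint, let $U$ be the union of the sets $S_{j,X}$ of its two or three participants, and suppose $S_{j',Z}\subseteq U$. Then $(j',Z)$ has the address of some participant $(j,X)$. All participants agree with $X$ outside $I_j$, so $Z\setminus I_j\subseteq X$. Together with $Z\cap I_j=X\cap I_j$ and $|Z|=|X|$, this gives $(j',Z)=(j,X)$. Thus $y[U]$ is exactly the sum that the constraint restricts.\qed
\end{proof}

This yields our first main result.

\begin{theorem}\label{thm:time}
Assume Weak ETH, and let $\varepsilon>0$. No algorithm solves \textsc{Coalition} in time
\[
O\Big(2^{2^{(1-\varepsilon)\sqrt{\log N}}}\Big)\qquad\text{or}\qquad n^{2^{(1-\varepsilon)m}}N^{O(1)},
\]
even for structures with three states and the objective $\AX p$. Under the same assumption, \textsc{Coalition} is neither solvable in quasi-polynomial time nor NP-hard.
\end{theorem}

\begin{proof}
We may assume $\varepsilon<1$. Lemmas~\ref{lem:sat} and~\ref{lem:window}(i) turn a formula with $\mu$ clauses into an equivalent instance with $n=4d\,2^d$ and $m=d+O(\log d)$. There are at most $(n+1)^m$ profiles, so $\log N\le d^2+O(d\log d)$ and $\sqrt{\log N}\le d+O(\log d)$. The reduction takes time quasi-polynomial in $\mu$. Either algorithm would therefore decide 3-SAT in time $2^{\mu^{1-\varepsilon+o(1)}}$. This also excludes quasi-polynomial time. If \textsc{Coalition} were NP-hard, Proposition~\ref{prop:upper} would decide 3-SAT in time $2^{2^{O(\sqrt{\log\mu})}}=2^{\mu^{o(1)}}$.\qed
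\end{proof}

\subsection{The degree for a fixed number of actions}

We now show that both exponents $w$ and $2^m$ in Proposition~\ref{prop:upper} are optimal for monotone circuits, up to an absolute constant factor. In this subsection $m$ and $d$ are fixed, and constants hidden by $O(\cdot)$ may depend on them.

Let $K=2^d$, and call the subsets of $[d]$ \emph{sites}. A \emph{labelling} $\lambda$ assigns a number in $[B]$ to every unordered pair of distinct sites. Its \emph{view} $\lambda_X$ at $X$ is the tuple of the $K-1$ labels of the pairs containing $X$. With one input variable $\tau_{X,\alpha}$ for every site $X$ and possible view $\alpha$, define
\[
\Lab(\tau)=\bigvee_\lambda\bigwedge_X\tau_{X,\lambda_X}.
\]
The next lemma is an application of Razborov's approximation method \cite{Raz}, in the form with robust sunflowers developed in \cite{HR,Ros,CKR}. We include the proof for completeness.

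\begin{lemma}\label{lem:mono}
For $d\ge4$ and all sufficiently large $B$, the monotone size of $\Lab$ is at least $\frac12B^{K^2/64}$.
\end{lemma}

\begin{proof}
Identify inputs and conjunctive terms with sets of variables. The \emph{positive input} is $\{\tau_{X,\lambda_X}:X\subseteq[d]\}$ for a uniformly random $\lambda$. It contains a given set of $j\le K/4$ variables with probability at most $B^{-3jK/4}$, because the variables must belong to distinct sites and then fix at least $j(K-j)$ labels. The \emph{negative input} $W$ contains each variable independently with probability $\theta=B^{-K/2}$. We have $\Pr[\Lab(W)=1]\le B^{\binom K2}\theta^K=B^{-K/2}$.

Let $f$ be a monotone DNF with terms of size at most $K/4$. To \emph{close} $f$, repeatedly add a term $Y$ of size at most $K/4$ with $f(Y)=0$ and $\Pr[f(Y\cup W)=0]\le2^{-B}$, as long as one exists. There are $B^{O(1)}$ possible terms, so closing changes $f(W)$ with probability at most $B^{O(1)}2^{-B}$.

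We claim that a closed $f$ has at most $\kappa^j$ minimal terms of each size $j\ge1$, where $\kappa=B^{5K/8}$. Otherwise, take a maximal set $Y$ that is contained in more than $\kappa^{j-|Y|}$ of them. Then $i=j-|Y|\ge1$, and $f(Y)=0$ by minimality of the terms. Deleting $Y$ from the terms of size $j$ that contain it leaves a family $\mathcal L$ of $i$-sets. By maximality, every nonempty set $Z$ lies in at most $|\mathcal L|\kappa^{-|Z|}$ of its members. Let $\xi$ count the members contained in a random set of density $\theta'=\theta/B$. Since $\kappa\theta'\ge B\ge2^K$, grouping pairs of members by their intersection gives
\[
\Pr[\xi=0]\le\frac{\operatorname{Var}\xi}{(\mathbb E\xi)^2}\le\sum_{s=1}^i\binom is(\kappa\theta')^{-s}\le\frac12 .
\]
We can couple $W$ to contain $B$ independent sets of density $\theta'$. So $\Pr[f(Y\cup W)=0]\le2^{-B}$, and $f$ was not closed. This proves the claim.

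Now replace the gates of a circuit for $\Lab$, in order, by DNFs with terms of size at most $K/8$. Variables and constants represent themselves. At a gate, combine the two incoming DNFs by $\wedge$ or $\vee$, close the result, and keep only its minimal terms of size at most $K/8$. The last step changes the value on the positive input with probability at most
\[
\sum_{j>K/8}\kappa^jB^{-3jK/4}=\sum_{j>K/8}B^{-jK/8}\le B^{-K^2/64}.
\]
If the final DNF is constantly $1$, it exceeds $\Lab(W)$ with probability at least $1/2$. Only closing can cause this, so there are at least $2^B/B^{O(1)}$ gates. Otherwise it accepts the positive input with probability at most $\sum_{j\ge1}B^{-jK/8}\le1/2$, whereas $\Lab$ always accepts. Only discarding terms can cause this, so there are at least $\frac12B^{K^2/64}$ gates.\qed
\end{proof}

The main difficulty is to express $\Lab$ by subset sums. Each site may store only a constant multiple of the number of bits in its view, yet every two sites must agree on their common label. The sums $y[U]$ move information only upwards in the subset order. We overcome this by checking a Hadamard transform without computing it: since the transform is orthogonal up to scaling, one inner product certifies the result. Subset sums give that inner product through the covering product of \cite{BHKK}. Merging many equations into one sum of squares is a familiar device, used for instance in \cite{ALW}.

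\begin{lemma}\label{lem:cube}
There are an integer $D=O(B^{4K})$ with $D\ge B$, sets $A'_U\subseteq\mathbb N$ independent of $\tau$, and sets $A_X\subseteq\{0,\dots,D\}$ depending on $\tau$, such that $\Lab(\tau)=1$ iff some function $v$ on the sites satisfies
\begin{equation}\label{eq:cube}
v(X)\in A_X\quad\text{and}\quad v[U]\in A'_U\qquad\text{for all }X,U\subseteq[d].
\end{equation}
Each statement ``$r\in A_X$'' is either always false or equivalent to a single variable of $\tau$.
\end{lemma}

\begin{proof}
We first use $2K$ integer functions on the sites: $g$, $e$, and $x_a,z_a$ for each nonempty $a\subseteq[d]$. The intended value of $x_a(X)$ is the label of $\{X,X\triangle a\}$. At each site $X$ we require:
\begin{enumerate}
\item[(L1)] the numbers $x_a(X)$ lie in $[B]$ and form a view $\alpha$ with $\tau_{X,\alpha}=1$;
\item[(L2)] $z_a(X)=0$ whenever $|a\setminus X|$ is odd;
\item[(L3)] $e(X)=\sum_a\big(z_a(X)^2+Kx_a(X)^2\big)-2(-1)^{|X|}g(X)$;
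\item[(L4)] all $2K$ values have absolute value at most $M=4K^4B^2$.
\end{enumerate}
Of the subset sums we require:
\begin{enumerate}
\item[(S1)] $g[U]=\sum_az_a[U]\,x_a[U]$ for all $U\subseteq[d]$;
\item[(S2)] $e[U]=0$ for $U=[d]$.
\end{enumerate}

Let $\Phi(X,Y)=(-1)^{|X\cup Y|}$. This matrix is the $d$-th Kronecker power of $\left(\begin{smallmatrix}1&-1\\-1&-1\end{smallmatrix}\right)$, so $\Phi^{\mathsf T}\Phi=KI$. By M\"obius inversion, (S1) is equivalent to
\begin{equation}\label{eq:cover}
g(X)=\sum_a\ \sum_{Y\cup Z=X}z_a(Y)\,x_a(Z)\qquad\text{for all }X.
\end{equation}
It implies $\sum_X(-1)^{|X|}g(X)=\sum_a\langle z_a,\Phi x_a\rangle$. With (L3) we obtain
\[
\sum_Xe(X)=\sum_a\big(\|z_a\|^2+\|\Phi x_a\|^2-2\langle z_a,\Phi x_a\rangle\big)=\sum_a\|z_a-\Phi x_a\|^2 .
\]
So, given (S1) and (L3), condition (S2) says exactly that $z_a=\Phi x_a$ for all $a$.

Next, $\Phi(X,Y\triangle a)=(-1)^{|a\setminus X|}\Phi(X,Y)$. The transform of $Y\mapsto x_a(Y\triangle a)$ is therefore $X\mapsto(-1)^{|a\setminus X|}(\Phi x_a)(X)$. As $\Phi$ is invertible, (L2) now says exactly that $x_a(X)=x_a(X\triangle a)$ for all $a$ and $X$. In other words, the views come from one labelling. Hence the six conditions imply $\Lab(\tau)=1$.

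Conversely, a labelling accepted by $\tau$ defines the $x_a$. Put $z_a=\Phi x_a$, and define $g$ and $e$ by (\ref{eq:cover}) and (L3). Then $|z_a(X)|\le KB$, $|g(X)|\le K^4B^2$ and $|e(X)|\le M$, so all six conditions hold.

Finally, add $M$ to each of the $2K$ values at $X$, and use the results as the digits of a number $v(X)$ in base $\Lambda=2KM+1$. Put $D=\Lambda^{2K}-1$. Let $A_X$ consist of the encodings of the tuples satisfying (L1)--(L4). Adding at most $K$ such numbers causes no carries. So the digits of $v[U]$, each reduced by $2^{|U|}M$, are the subset sums of the $2K$ functions at $U$. Conditions (S1) and (S2) thus define the sets $A'_U$.\qed
\end{proof}

It remains to write (\ref{eq:cube}) as a window system, in which the individual values $v(X)$ must also be visible. For $\AX p$ we make the sites incomparable by appending a code for their size, an idea due to Berger \cite{Berger}. Most sites have one of about $\sqrt d$ sizes, and this accounts for the factor $\sqrt m$ in our second main result.

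\begin{theorem}\label{thm:degree}
There is an absolute constant $\gamma>0$ such that the following holds for every sufficiently large fixed $m$.
\begin{enumerate}
\item[(a)] For the objective $\AX p$, the monotone size of \textsc{Coalition} is $O(n^{w+m})$. For infinitely many $n$, there are a static norm and a bound $k$ for which it is at least $n^{\gamma2^m/\sqrt m}$.
\item[(b)] For every fixed one-step objective, \textsc{Coalition} and \textsc{Synthesis} have monotone size $O(n^{2^m+m})$. For each of them, some one-step objective depending only on $m$ requires size at least $n^{\gamma2^m}$ for infinitely many $n$ (with a suitable static norm and $k$ in the case of \textsc{Coalition}).
\end{enumerate}
\end{theorem}

\begin{proof}
For the upper bounds, take the disjunction over the candidates in the proof of Proposition~\ref{prop:upper}. For each candidate, $\AX p$ is the conjunction and $\EX p$ the disjunction of the at most $(n+1)^m$ bits $G_p(F)$ with $F\in P_C$.

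In the window systems below, $T$, $\cS$ and the bound on $y$ do not depend on $\tau$. Neither, therefore, do the norm, $k$ or the bits $G_{p_U}(F)$ of Lemma~\ref{lem:window}. Each statement ``$r\in R_U$'' will be a constant or a variable of $\tau$. So (\ref{eq:table}) computes all the bits $G_p(F)$ from $\tau$ with $O(n^{m+1})$ monotone gates. We let $B$, and with it $n$, tend to infinity.

\smallskip\noindent
(a) Put $h=\lceil\frac12\log m\rceil+5$ and $d=m-h-3$, so that $K\ge2^m/(512\sqrt m)$. Call a site \emph{central} if $\big||X|-d/2\big|<2^{h-1}$. By Chebyshev's inequality, at most $Kd/4^h\le K/1024$ sites are not central.

Central sites have at most $2^h$ different sizes. List the subsets of a new $h$-element set $T'$ in order of non-increasing cardinality, and assign them to these sizes in increasing order. Writing $J_i$ for the set assigned to size $i$, we have $J_i\not\subseteq J_j$ whenever $i<j$. Hence the sets $S_X=X\cup J_{|X|}$, for central $X$, form an antichain $\cS$ in $T=[d]\sqcup T'$.

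For each choice of values $v(X)\in\{0,\dots,D\}$ at the non-central sites, consider the window system with bound $D$ and conditions
\[
y[S_X]\in A_X\quad(X\text{ central}),\qquad
y[U\cup T']+\!\!\sum_{\substack{X\subseteq U\\X\text{ not central}}}\!\!v(X)\in A'_U\quad(U\subseteq[d]).
\]
Since $y[S_X]=y(S_X)$, system (\ref{eq:cube}) is solvable iff, for some choice, all chosen values lie in their sets $A_X$ and this window system is solvable.

By Lemma~\ref{lem:window}(i), all these window systems yield instances of \textsc{Coalition} with $|T|+3=m$ actions and the same norm and $k$. Let $s$ be the monotone size for this norm and $k$. For large $B$, both $D+1$ and $n\le2DK$ are at most $B^{5K}$, so there are at most $B^{5K^2/1024}$ choices. The disjunction over them computes $\Lab$, and Lemma~\ref{lem:mono} gives
\[
B^{5K^2/1024}\big(s+O(n^{m+1})\big)\ge\tfrac12B^{K^2/64}.
\]
Thus $s+O(n^{m+1})\ge\frac12n^{K/500}$. For large $m$ we have $K/600>m+1$, and so $s\ge n^{K/600}$ for all large $B$.

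\smallskip\noindent
(b) Put $d=m-5$ for \textsc{Coalition} and $d=m-4$ for \textsc{Synthesis}, so that $K\ge2^m/32$. We no longer need an antichain, and we recover $v(X)$ by inclusion--exclusion. Make the change of variables
\[
u(X)=\sum_{Y\subseteq X}2^{|Y|}v(Y),
\]
which is invertible over $\mathbb Q$. Let $u_0$ and $u_1$ be the restrictions of $u$ to sites of even and odd size. Exchanging the order of summation gives
\begin{equation}\label{eq:parity}
u_0[U]+u_1[U]=2^{|U|}v[U],\qquad u_0[U]-u_1[U]=(-2)^{|U|}v(U).
\end{equation}
Let $T=[d]\sqcup\{o_0,o_1\}$, and let $\cS$ consist of the sets $S_X=X\cup\{o_{|X|\bmod2}\}$. Put $E=K^3D+1$. Take the window system with bound $EK^2D$ and, for each $U\subseteq[d]$, the following conditions:
\begin{itemize}
\item $y[U\cup\{o_0\}]<E$, and $E$ divides $y[U\cup\{o_1\}]$;
\item writing $y[U\cup\{o_0,o_1\}]=r_0+Er_1$ with integers $r_0,r_1$ and $0\le r_0<E$, we have $(r_0+r_1)/2^{|U|}\in A'_U$ and $(r_0-r_1)/(-2)^{|U|}\in A_U$.
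\end{itemize}
Relate $y$ to $u$ by $y(S_X)=u(X)$ for even $|X|$ and $y(S_X)=Eu(X)$ for odd $|X|$. If $v$ satisfies (\ref{eq:cube}), then $0\le u(X)\le K^2D$, and $y$ is a solution by (\ref{eq:parity}). Conversely, a solution $y$ defines rational functions $u$ and $v$. The first item gives $r_0=u_0[U]$ and $r_1=u_1[U]$, so $v$ satisfies (\ref{eq:cube}) by the second item and (\ref{eq:parity}).

Apply Lemma~\ref{lem:window}(ii) or (iii). There are $m$ actions and $n=O(B^{8K})$ agents, so $n\le B^{9K}$ for large $B$. By Lemma~\ref{lem:mono}, the monotone size $s$ satisfies
\[
s+O(n^{m+1})\ge\tfrac12B^{K^2/64}\ge\tfrac12n^{K/576},
\]
and again $s\ge n^{K/600}$. Both parts follow with $\gamma=1/(600\cdot512)$.\qed
\end{proof}

\section{Conclusion}\label{sec:concl}

A norm on $m$ actions can create exponentially many kinds of agent. This does no harm to model checking \cite{PDK}, but it governs the cost of choosing who must comply. For static norms and \textsc{ctl} objectives, that cost lies strictly between quasi-polynomial time and NP-hardness under Weak ETH, and we have determined the leading constant in its second exponent. For monotone circuits and one-step objectives, enumerating how many agents to take of each kind, or from each chain of kinds, is optimal up to a constant factor in the degree.

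Theorem~\ref{thm:degree} says nothing about non-monotone computation, and Theorem~\ref{thm:time} lets $m$ grow with the input. We leave open whether general algorithms can achieve degree $o(2^m/\sqrt m)$ for the objective $\AX p$.

\end{document}
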